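# Denoising Noisy Neural Networks by Ordering Their Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy neural network (NoisyNN) is a network whose weights have passed through a Gaussian channel. Before transmission, its hidden neurons can be listed in any order without changing the function, the bandwidth or the power. This paper asks how much a well-chosen order helps the denoiser, and answers the question for shallow networks with Gaussian weights. For the one-input tanh network with $N$ hidden neurons, ordering reduces the least output error from order $N$ to $\exp(-\Omega(N^{1/3}))$. For networks with $d$ inputs, we find the exact optimum as $N,d\to\infty$ at arbitrary relative speed. The Hermite component of degree $k\ge1$ is recovered with relative error $(1-\theta^k)(N!)^{-2\theta/\binom dk}$, where $\theta=\eta/(1+\eta)$ and $\eta$ is the weight variance to noise power ratio (WNR). Without ordering, the optimum is $1-\theta^{k+1}$. When $N$ is proportional to $d$, the high-WNR gain over the best receiver-only denoiser is 6.0 dB for ReLU and 9.4 dB for tanh.

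## I. Introduction

Neural networks are often sent over wireless links or kept in analog memories, where every weight picks up noise. Shao, Liew and Gündüz [1] asked how a receiver should process such weights when what counts is the error in the network output. Their $\mathrm{MMSE}_{pb}$ denoiser is an affine map of the noisy weights, derived from the postulate that the weights are independent and identically distributed (i.i.d.) Gaussians.

This postulate leaves a freedom unused. The hidden neurons have no natural order, and the transmitter may choose one after looking at the weights. How small can the output error be made by choosing it well?

### A. Applications

***Wireless delivery.*** Reordering needs no extra channel uses, no extra power and no retraining.

***Analog storage.*** A reordered network is still a valid copy of the model. A reader that ignores the order, such as the maximum likelihood (ML) estimator or $\mathrm{MMSE}_{pb}$, performs exactly as before. A reader that knows the ordering rule can do better.

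### B. Related work

***Protecting NoisyNNs.*** Besides denoising [1], existing methods retrain with noise [2], expand the bandwidth [3], impose parity constraints on the weights [4], or rescale neurons to reduce their sensitivity [5].

***Using the order.*** Discarding the order saves about $\log N!$ nats in noiseless compression [6], [7], and other symmetries also aid compression [8]. Permutations carry messages in permutation modulation [9] and steganography [10]. Closest to our setting, [11] puts noise-resistant watermarks in the order of neurons, but its detector knows the clean weights. Our receiver does not, and its task is to recover the network. We know of no earlier analysis of this problem.

***Borrowed techniques.*** Our scheme is a systematic source-channel code in the sense of [12]. It uses Wyner–Ziv binning [13] with a Poisson codebook, as in [14]. Maxima of Gaussians and strong data processing yield the same factor $\theta$ in distributed correlation estimation [15]. Our converse uses Föllmer's drift [16], [17]. Gaussian approximation of moment tensors like ours is studied in [18], [19], and degree-by-degree transitions are familiar from kernel regression [20].

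### C. Contributions

1. **An ordered denoiser.** We let the order carry a correction for the low-degree part of the network function. The resulting error is below the Bayes bound, which limits every receiver-only denoiser.
2. **A matching converse.** With many inputs, no ordering and no denoiser do asymptotically better. The main step is a strong data processing inequality that holds conditionally on a nonlinear statistic of the weights.

*Notations.* Logarithms are natural. Norms $\|\cdot\|$ are Euclidean for vectors and operator norms for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. Arrays of weights are treated as vectors. For $S\subseteq\{1,\dots,d\}$, we write $u^S=\prod_{a\in S}u_a$, and $n_k=\binom dk$.

## II. System Model

### A. Noisy shallow networks

The network is
$$y(x,w)=\sum_{i=1}^N v_i\,\phi(u_i^\top x),\qquad u_i\in\mathbb R^d,\ v_i\in\mathbb R .$$
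All entries of $w=(u,v)$ are i.i.d. $\mathcal N(0,1)$. Any other weight variance can be absorbed into $\phi$. Except in Theorem 5, the input $x$ is uniform on the unit sphere.

The activation is fixed, with expansion $\phi=\sum_{k\ge0}a_kh_k$ in orthonormal Hermite polynomials and $\|\phi\|^2=\sum_k a_k^2<\infty$. The noise $z$ has i.i.d. $\mathcal N(0,1/\eta)$ entries. The WNR $\eta\in(0,\infty)$ is fixed, and $\theta=\eta/(1+\eta)$. The variables $x,w,z$ are independent.

### B. Neuron ordering

**Definition 1 (Ordered NoisyNN).** An *ordering* is a measurable rule that assigns to $w$ a permutation $\pi$ of the neurons $(u_i,v_i)$. The receiver knows the rule and observes only
$$r=(r_u,r_v)=\pi w+z .$$
A *denoiser* is any measurable function $\hat y(x,r)$, and its error is $\bar{\mathcal D}=\mathbb E(\hat y-y)^2$. We write $\bar{\mathcal D}^{\rm Bayes}$ for the least error when $\pi$ is the identity, and $\bar{\mathcal D}^{\rm ord}$ for the infimum over orderings and denoisers.

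Constructions may use randomness shared by both ends, since it can afterwards be fixed at a value no worse than average.

**Remark 1.** We can write $r=\pi(w+z')$, where $z'=\pi^{-1}z$ has the law of $z$ and is independent of $w$ and of the shared randomness. Hence a denoiser that treats neurons symmetrically is unaffected by ordering. If the denoised model must have the original architecture, a draw from the posterior of $w$ gives exactly twice the error of the posterior mean of $y$.

## III. Denoising Ordered NoisyNNs

### A. Bayesian denoising without ordering

**Proposition 1 (Bayes bound).** For all $N$ and $d$,
$$\bar{\mathcal D}^{\rm Bayes}=N\sum_{k\ge0}a_k^2\,(1-\theta^{k+1}).\tag{1}$$

*Proof.* The vector $Y_i=\sqrt\theta\,r_{u,i}$ is standard Gaussian and has correlation $\sqrt\theta$ with $u_i$. By Mehler's formula, the posterior mean of the $i$-th neuron's output is $\theta r_{v,i}\sum_k a_k\theta^{k/2}h_k(Y_i^\top x)$. Its mean square is $\sum_k a_k^2\theta^{k+1}$, and different neurons are uncorrelated. ∎

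### B. The moments that determine the output

Define
$$T_S=N^{-1/2}\sum_i v_iu_i^S,\qquad T_k=(T_S)_{|S|=k}\in\mathbb R^{n_k}.$$
These variables are orthonormal and do not depend on the order. For fixed $k$, their fourth moments are bounded. For a given ordering, let
$$e_k=n_k^{-1}\,\mathbb E\big\|T_k-\mathbb E[T_k\mid r]\big\|^2 .$$

**Lemma 2.** Fix $K\le d$, and let $\omega_k=\prod_{j=0}^{k-1}\frac{d-j}{d+2j}$. For any ordering, the error of the best denoiser satisfies
$$\Big|\sqrt{\bar{\mathcal D}/N}-\Big(\sum_{k\le K}a_k^2\omega_ke_k\Big)^{1/2}\Big|\le\Big(\|\phi\|^2-\sum_{k\le K}a_k^2\omega_k\Big)^{1/2}.$$

*Proof.* For $|S|=k$, Gaussian integration by parts gives $\mathbb E_w[yT_S]/\sqrt N=a_k\sqrt{k!}\,x^S$. The projection of $y/\sqrt N$ on the span of $\{T_S:|S|\le K\}$ is therefore
$$y_K=\sum_{k\le K}a_k\sqrt{k!}\sum_{|S|=k}x^ST_S .$$
The monomials $x^S$ are orthogonal on the sphere, with $k!\,n_k\,\mathbb E(x^S)^2=\omega_k$. Thus the right side of the claim is $\|y/\sqrt N-y_K\|_{L^2}$, and the least error for estimating $y_K$ is $\sum_{k\le K}a_k^2\omega_ke_k$. The claim follows because $f\mapsto f-\mathbb E[f\mid x,r]$ is a linear contraction. ∎

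For the rest of this section, $N,d\to\infty$. Passing to a subsequence, we assume that the limits
$$\ell_k=\lim\frac{\log N!}{n_k}\in[0,\infty]\tag{2}$$
exist for all $k$. Then $\ell_0=\infty$. Since $n_{k+1}/n_k\to\infty$, at most one $\ell_k$ is finite and nonzero.

### C. Sending a message in the order

Sort the neurons by $v_i$ and cut the list into blocks of size $m$, the last possibly shorter. Each block occupies its own consecutive positions. The order within blocks will carry a message.

**Lemma 3.** Suppose $m\to\infty$, $m=o(N)$ and $\log m=o(d)$. Fix $\delta\in(0,1)$. A randomized ordering within blocks delivers any message $J=J(w)$ with at most $\exp((1-\delta)\theta N\log m)$ possible values, with error probability tending to zero.

*Proof.* For each message value $j$ and position $i$, draw a shared template $c_{j,i}\sim\mathcal N(0,I_d)$, independently of everything else. Fill the positions in turn. Position $i$ receives the unused neuron of its block that maximizes $\langle c_{J,i},u\rangle$. Call the maximum $\xi_i$, and put $\lambda=\sqrt{2d\log m}$.

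Let $\epsilon=(\log m/d)^{1/4}$. The blocks depend only on $v$. So with probability $1-o(1)$, all vectors $u$ in a given block satisfy $|\|u\|^2/d-1|\le\epsilon$ and have pairwise cosines at most $\epsilon$.

Suppose that $q\ge m/\log m$ neurons remain in such a block. The template $c_{J,i}$ is independent of them. By Slepian's inequality, $\max\langle c_{J,i},u/\|u\|\rangle$ stochastically dominates
$$\sqrt\epsilon\,g_0+\sqrt{1-\epsilon}\,\max_{1\le l\le q}g_l,$$
where the $g_l$ are independent standard Gaussians. Hence $\xi_i\ge(1-o(1))\lambda$ with probability $1-o(1)$.

Only $o(N)$ positions have fewer candidates. At every position, the negative part of $\xi_i$ has mean at most the expected largest norm in the block, which is $O(\sqrt d)$. Therefore $\sum_i\mathbb E(\lambda-\xi_i)_+=o(N\lambda)$, and $\sum_i\xi_i\ge(1-o_P(1))N\lambda$.

The receiver sets $Y=\sqrt\theta\,r_u$ and chooses the $j$ that maximizes $\sum_i\langle c_{j,i},Y_i\rangle$. The true message scores
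$$\sqrt\theta\sum_i\xi_i+O_P(\sqrt{Nd})\ge(1-o_P(1))\sqrt\theta\,N\lambda .$$
Given $J$ and $Y$, each other score is $\mathcal N(0,\|Y\|^2)$, and $\|Y\|^2=(1+o_P(1))Nd$. By a union bound, the largest of them is at most $(1+o_P(1))\sqrt{(1-\delta)\theta}\,N\lambda$. ∎

### D. The ordered denoiser

The receiver reads $v_i$ from the position of the block, forms a first estimate of each $T_k$, and corrects the low degrees using the message.

**Proposition 4 (Achievability).** Assume (2). For every $K$ and $\varepsilon>0$, there is a sequence of randomized orderings for which
$$\limsup e_k\le(1-\theta^k)e^{-2\theta\ell_k}+\varepsilon\qquad\text{for all }k\le K .$$

*Proof.* Take $m=\min\{\lceil N/\log N\rceil,d^{K+1}\}$. Then $N\log m/n_k\to\ell_k$ for $k\le K$. Indeed, $N\log m\sim\log N!$ when the first term is the minimum, and both ratios diverge when the second is.

*The first estimate.* For each block, average the standard normal quantile function over the block's interval of normalized ranks. Let $\bar v_i$ be this value for the block containing neuron $i$. Both the empirical quantile function and these block averages converge to the normal quantile function in mean square. Hence $\mathbb E\sum_i(v_i-\bar v_i)^2=o(N)$.

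For $k\ge1$, index the neurons by their original labels, put $Y_i=\sqrt\theta(u_i+z'_{u,i})$, and define
$$\hat T_S=\theta^{k/2}N^{-1/2}\sum_i\bar v_iY_i^S .$$
The receiver can compute this sum, and it depends only on $(w,z')$. Up to a term of mean square $o(n_k)$,
$$T_k-\hat T_k=N^{-1/2}\sum_iv_i\Delta_i,\qquad\Delta_i=(u_i^S-\theta^{k/2}Y_i^S)_{|S|=k}.$$
The $\Delta_i$ are independent and centered, with covariance $D_0I$, where $D_0=1-\theta^k$. In the squared norm of the sum, the diagonal terms have total variance $O(n_k^2/N)$ and the off-diagonal terms have total variance at most $2n_k$. Thus
$$\|T_k-\hat T_k\|^2/n_k\to D_0\quad\text{in }L^1.\tag{3}$$
The same argument gives $\|T_k\|^2/n_k\to1$. If $\ell_k=0$, then (3) is already the claim.

*Degrees with $\ell_k=\infty$.* Quantize each $T_S$ to a fixed finite set with mean squared error below $\varepsilon$, which the bounded fourth moments permit. Put the results in the message. This costs $O(n_k)=o(N\log m)$ nats. Decoding failures contribute $o(1)$ to $e_k$, since the reproductions are bounded.

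*The degree with $0<\ell_k<\infty$.* Write $n=n_k$. Choose $q>0$ and $\alpha$ with
$$\tfrac12\log(1+D_0/q)<\alpha<\theta\ell_k .$$
Draw a shared homogeneous Poisson process in $\mathbb R^n$, with mean count $n$ in a ball of radius $\sqrt{nq}$. Give its points independent uniform labels from a set of size $\lceil e^{n\alpha}\rceil$.

The transmitter picks uniformly a point $P$ within distance $\sqrt{nq}$ of $T_k$, which exists with probability $1-e^{-n}$. It appends the label of $P$ to the message. Since $\alpha<\theta\ell_k$, Lemma 3 delivers the whole message.

Given $(w,z')$, the vector $P-T_k$ is uniform in its ball. By (3), $\|P-\hat T_k\|^2/n\to D_0+q$ in probability. The receiver searches for the label within distance $\sqrt{n(D_0+q+\epsilon)}$ of $\hat T_k$. For small $\epsilon>0$, the expected number of wrong candidates is at most
$$n\Big(\frac{D_0+q+\epsilon}{q}\Big)^{n/2}e^{-n\alpha}\to0 .$$
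So the receiver finds $P$ with probability tending to one.

The estimate $(q\hat T_k+D_0P)/(D_0+q)$ has normalized squared error tending in probability to $D_0/(1+D_0/q)$. Project it on the ball of radius $2\sqrt n$, which contains $T_k$ with high probability, and output zero if the search fails. The fourth-moment bound then gives convergence in mean. Finally, choose $1+D_0/q$ close to $e^{2\theta\ell_k}$. ∎

## IV. Superiority of Ordered Denoising

### A. A network with one input

We begin with the shallow network analyzed in [1].

**Theorem 5.** Let $d=1$, $\phi=\tanh$ and $x\sim\mathcal U(-c,c)$. There is a constant $c'>0$, depending on $c$ and $\eta$, such that for all large $N$,
$$\bar{\mathcal D}^{\rm Bayes}\ge c'N\qquad\text{and}\qquad\bar{\mathcal D}^{\rm ord}\le\exp(-c'N^{1/3}).$$

*Proof.* See Appendix A. ∎

We do not claim that the exponent $1/3$ is optimal.

### B. A network with many inputs

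With many inputs, the order may be too short a message to describe the whole function. The next result shows that Proposition 4 uses it optimally.

**Proposition 6 (Converse).** Assume (2). For every sequence of orderings and every $k\ge1$,
$$\liminf e_k\ge(1-\theta^k)e^{-2\theta\ell_k}.$$

*Proof.* (Outline; Appendix B has the full argument.) We reveal the ordered input weights gradually over the time interval $[0,1]$, so that the receiver's observation is the state at time $\theta$. Ordering adds a drift to this process, with total entropy cost at most $\log N!$. If $\ell_k=0$, the drift is too weak to move $T_k$.

If $0<\ell_k<\infty$, we condition on a noisy copy of $T_k$ and subtract the drift caused by that conditioning. The energy of the remaining drift is nondecreasing in time, up to $o(n_k)$. At most a fraction $\theta$ of its cost can therefore be incurred before time $\theta$. ∎

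**Theorem 7 (Optimal ordered denoising).** As $N\to\infty$ and $d\to\infty$, with no relation required between them,
$$\boxed{\ \frac{\bar{\mathcal D}^{\rm ord}}N=\sum_{k=1}^{d}a_k^2\,(1-\theta^k)\,(N!)^{-2\theta/\binom dk}+o(1).\ }\tag{4}$$
In particular, if $d^K\ll N\log N\ll d^{K+1}$ for an integer $K\ge0$, then
$$\bar{\mathcal D}^{\rm ord}/N\to\sum_{k>K}a_k^2(1-\theta^k).\tag{5}$$

*Proof.* Every sequence of pairs $(N,d)$ has a subsequence satisfying (2). Apply Lemma 2 and Propositions 4 and 6 along it, noting that $\omega_k\to1$. Then let the truncation degree tend to infinity. This gives
$$\bar{\mathcal D}^{\rm ord}/N\to\sum_{k\ge1}a_k^2(1-\theta^k)e^{-2\theta\ell_k}.$$
By dominated convergence, the sum in (4) has the same limit. ∎

**Remark 2 (What the order is worth).** Comparing (4) with (1) shows two effects. Sorting by $v_i$ removes the noise of the output layer, so $\theta^{k+1}$ becomes $\theta^k$. The remaining factor is the Gaussian distortion-rate function for $\theta\log N!$ nats spread over $n_k$ coordinates. The order is thus worth a fraction $\theta$ of its nominal $\log N!$ nats. This fraction is the shrinkage factor of the MMSE estimator in [1].

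**Remark 3 (Other symmetries).** For odd $\phi$, the transmitter may also replace $(u_i,v_i)$ by $(-u_i,-v_i)$. Only odd $k$ matter, and for these $T_k$ is unchanged. Appendix B then applies with $\log(2^NN!)\sim\log N!$, so (4) still holds. For tanh, permutations and sign changes almost surely generate all networks of the same size that compute the same function on $\mathbb R^d$ [21]. In that case, (4) is optimal among all function-preserving changes of the weights.

## V. Numerical Examples

The numbers below evaluate the limiting formulas and are not simulations. Since $1-\theta^k\sim k/\eta$ as $\eta\to\infty$, equations (1) and (5) give a high-WNR gain of
$$10\log_{10}\frac{\|\phi\|^2+\|\phi'\|^2}{\|\phi'\|^2-\sum_{k\le K}ka_k^2}\ \text{dB}$$
over the Bayes bound.

For ReLU, $\|\phi\|^2=\|\phi'\|^2=1/2$, $a_1^2=1/4$ and $a_2^2=1/(4\pi)$. For tanh, $\|\phi\|^2\approx0.3943$, $\|\phi'\|^2\approx0.4644$, $a_1^2\approx0.3669$ and $a_2=0$.

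| Regime | ReLU | tanh |
|---|---|---|
| $1\ll N\log N\ll d$ | 3.0 dB | 2.7 dB |
| $d\ll N\log N\ll d^2$ | 6.0 dB | 9.4 dB |
| $d^2\ll N\log N\ll d^3$ | 10.4 dB | 9.4 dB |

The middle row includes $N\asymp d$. At a small fixed WNR in that regime, the Bayes error is nearly the whole output power. For tanh, the limiting ordered error stays below 7% of the output power at every positive WNR.

## VI. Conclusion

The order of the hidden neurons can serve as an error-correcting code for the network function, at no cost in bandwidth or power. For shallow Gaussian networks with many inputs and one output, (4) gives its exact asymptotic value. Our decoder searches exponentially large codebooks. Efficient decoders, trained weights and deep architectures remain open.

## Appendix A: Proof of Theorem 5

Without ordering, a receiver that is also told $u$ has error $N(1-\theta)\,\mathbb E\tanh^2(u_1x)$. This proves the first claim.

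For the second, put $B=N^{1/6}$. Except with probability $4Ne^{-N^{1/3}/2}$, all weights have magnitude at most $B$. On this event, $y$ is analytic and bounded by $NB$ in the strip $|\operatorname{Im}x|\le\pi/(4B)$. By Bernstein's estimate, its $j$-th Chebyshev coefficient on $[-c,c]$ has magnitude at most $2NBe^{-c_1j/B}$.

Keep the first $\lceil\sqrt N\rceil$ coefficients and round them to multiples of $e^{-N^{1/3}}$. This describes $y$ uniformly within $e^{-c_2N^{1/3}}$, using a message of $O(N^{5/6})$ nats. Outside the event, send any message.

Assign each message an independent uniform word in $\{\pm1\}^{\lfloor N/2\rfloor}$. Order neurons $2j-1$ and $2j$ so that the sign of the difference of their output weights is the $j$-th letter of the word.

By Remark 1, the noise reverses this sign exactly when $v_{2j}-v_{2j-1}$ and its perturbation by $z'$ have opposite signs. These events are independent, with a common probability $p_0<1/2$. The words of all other messages are independent of the received signs. By Hoeffding's inequality, nearest-word decoding fails with probability at most $\exp(-c_3N+O(N^{5/6}))$.

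Clip the decoded function to $[-NB,NB]$. Since $\mathbb Ey^4=O(N^2)$, Cauchy–Schwarz bounds the contribution of both failure events by $\exp(-\Omega(N^{1/3}))$. ∎

## Appendix B: Proof of Proposition 6

Fix $k\ge1$, and write $n=n_k$ and $\ell=\ell_k$. We may assume $\ell<\infty$, so $N=O(d^k)$. Constants may depend on all fixed parameters, but not on $N$, $d$ or the ordering.

### 1) Revealing the weights gradually

Choose an odd function $\psi$ with finitely many values, such that $\mathbb E\psi(v_1)^2=1$ and $\mathbb E(\psi(v_1)-v_1)^2\le\epsilon^2$. Put $s_i=\psi(v_i)$ and
$$\Phi(u)=(u^S)_{|S|=k},\qquad F(s,X)=N^{-1/2}\sum_is_i\Phi(X_i).$$
Then $\mathbb E\|T_k-F(s,u)\|^2\le\epsilon^2n$. Since $\epsilon$ is arbitrary, it suffices to prove the bound for $F(s,u)$.

Let $W_t$, $0\le t\le1$, be a Brownian motion in $\mathbb R^{Nd}$ with $W_1=u$, whose bridge $W_t-tW_1$ is independent of $w$. Set
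$$X_t=\pi W_t,\qquad\sigma=\pi s,\qquad F_t=F(\sigma,X_t)=F(s,W_t).$$
The process $X_t-tX_1$ is again a Brownian bridge independent of $w$. Since $(1-\theta)/\theta=1/\eta$, we may take $r_u=X_\theta/\theta$.

We will repeatedly use *invariance*: a quantity unchanged by relabelling the neurons can be computed from $(s,W)$ in place of $(\sigma,X)$. For example, $\mathbb E\|F_1-F_t\|^2=n(1-t^k)$, and $\|F_t\|_{L^q}=O(\sqrt n)$ for each fixed $q$.

The law of $\pi w$ is at most $N!$ times the law of $w$, as one sees by summing over the values of $\pi$. The chain rule and convexity of relative entropy give
$$\mathbb E\,\mathrm{KL}\big(P_{X_1\mid A}\,\|\,\mathcal N(0,I)\big)\le\log N!\qquad\text{for }A=\sigma\text{ or }A=(\sigma,r_v).\tag{6}$$

We need two known results.

*Föllmer's drift* ([16], [17, Sec. 2], applied conditionally on $A$). Suppose that the bridge is independent of $(A,X_1)$. Let $\mathcal G_t$ be generated by $A$ and by $X$ up to time $t$, and define
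$$b_t=\frac{\mathbb E[X_1-X_t\mid\mathcal G_t]}{1-t},\qquad\mathcal K(t)=\mathbb E\,\mathrm{KL}\big(P_{X_t\mid A}\,\|\,\mathcal N(0,tI)\big).$$
If $\mathcal K(1)<\infty$, then $b$ is a continuous martingale on $[0,1)$, the process $X_t-\int_0^tb_\tau\,d\tau$ is a $\mathcal G_t$-Brownian motion, and
$$\mathcal K(t)=\tfrac12\int_0^t\mathbb E\|b_\tau\|^2\,d\tau.\tag{7}$$

*Rudelson's inequality* ([22]; for general moments see [23]). Let $M_i$ be independent positive semidefinite $n\times n$ random matrices, and let $p\ge2$. Put $\mu=\|\sum_i\mathbb EM_i\|$ and $L=(p+\log n)\big\|\max_i\|M_i\|\big\|_{L^p}$. Then
$$\Big\|\sum_i(M_i-\mathbb EM_i)\Big\|_{L^p}\le C(\sqrt{\mu L}+L).\tag{8}$$
Indeed, symmetrization and the noncommutative Khintchine inequality bound the left side $Z$ by $C\sqrt{L(\mu+Z)}$.

Take $p=\lceil\log d\rceil$. Because $N=O(d^k)$, we have $\big\|\max_i\|W_{t,i}\|\big\|_{L^{qp}}=O(\sqrt d)$ for fixed $q$. Also, $\Phi(u)$ is a coordinate projection of $u^{\otimes k}$, so its $j$-th derivative along unit vectors has norm at most $k^j\|u\|^{k-j}$.

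Let $\Gamma_t$ be the Jacobian of $F(\sigma,\cdot)$ at $X_t$. By invariance,
$$\Gamma_t\Gamma_t^\top=\frac1N\sum_is_i^2\,D\Phi(W_{t,i})D\Phi(W_{t,i})^\top .$$
This matrix has mean $kt^{k-1}I$. Write $\Lambda_t=\Gamma_t\Gamma_t^\top-kt^{k-1}I$. By (8), uniformly in $t$,
$$\|\Lambda_t\|_{L^p}\le C(\sqrt\zeta+\zeta),\qquad\zeta=d^{k-1}\log d/N.\tag{9}$$

### 2) The case $\ell=0$

Take $A=(\sigma,r_v)$, so that $r$ is $\mathcal G_\theta$-measurable. Each component of $F(\sigma,\cdot)$ is multilinear and hence harmonic. Itô's formula gives
$$\Xi:=\mathbb E[F_1-F_\theta\mid\mathcal G_\theta]=\mathbb E\Big[\int_\theta^1\Gamma_tb_t\,dt\;\Big|\;\mathcal G_\theta\Big].$$
By Cauchy–Schwarz, (6), (7) and (9),
$$(\mathbb E\|\Xi\|)^2\le C(1+\zeta)\log N!=o(n)+O(d^{k-1}\log^2d)=o(n).$$
Jensen's inequality gives $\mathbb E\|\Xi\|^4=O(n^2)$, so interpolation gives $\mathbb E\|\Xi\|^2=o(n)$. The least error for estimating $F_1$ from $\mathcal G_\theta$ is therefore
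$$\mathbb E\|F_1-F_\theta\|^2-\mathbb E\|\Xi\|^2=n(1-\theta^k)-o(n),$$
as required.

### 3) The case $0<\ell<\infty$

Now $N\asymp d^k/\log d$. In particular, $N=o(n)$ and $\|\Lambda_t\|_{L^p}=o(1)$.

Fix $\delta>0$, let $G\sim\mathcal N(0,I_n)$ be independent of everything else, and put
$$\tilde F=F_1+\delta G,\qquad R_t=\tilde F-F_t,\qquad\rho_t=1+\delta^2-t^k .$$
Then $\mathbb E\|R_t\|^2=n\rho_t$. From now on, $b$ and $\mathcal K$ refer to $A=(\sigma,\tilde F)$.

**Step 1: Two derivative estimates.** Let $H_t=\sum_SR_{t,S}\nabla^2F_S(\sigma,X_t)$, where all derivatives are in $X$. We claim that, uniformly in $t$,
$$\|H_t\|_{L^p}=o(1),\qquad\mathbb E\big\|\nabla\|\Gamma_t\|_F^2\big\|^2=o(n).\tag{10}$$
Both quantities vanish for $k=1$. Let $k\ge2$, and compute with $(s,W)$ by invariance.

Put $Q_i=\Phi(W_{1,i})-\Phi(W_{t,i})$, so that $R_t=\delta G+N^{-1/2}\sum_is_iQ_i$. The $s_i$ are bounded, centered and independent. Given $W$, the vector $R_t$ is therefore sub-Gaussian with variance proxy $C\Theta$, where
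$$\Theta=1+\Big\|N^{-1}\sum_iQ_iQ_i^\top\Big\| .$$
By (8), $\|\Theta\|_{L^p}=O(\log^2d)$.

The matrix $H_t$ is block diagonal. The quadratic form of its $i$-th block at a unit vector $\xi\in\mathbb R^d$ is
$$N^{-1/2}s_i\,\big\langle R_t,\,D^2\Phi(W_{t,i})[\xi,\xi]\big\rangle .$$
The norm of $H_t$ is at most twice the largest absolute value of these forms over $i$ and over a $1/4$-net of at most $9^d$ vectors $\xi$. The sub-Gaussian maximal inequality, applied given $W$, and Hölder's inequality yield
$$\|H_t\|_{L^p}\le C\sqrt d\cdot N^{-1/2}\cdot\log d\cdot d^{(k-2)/2}=O(d^{-1/2}\log^{3/2}d).$$

For the second estimate, note that
$$\|\Gamma_t\|_F^2=\frac{d-k+1}N\sum_is_i^2\sum_{|S|=k-1}(W_{t,i}^S)^2 .$$
Its gradient in the $i$-th neuron has norm at most $C(d/N)\|W_{t,i}\|^{2k-3}$. The full gradient thus has mean square $O(d^{2k-1}/N)=o(n)$. This proves (10).

**Step 2: Separating the drift due to ordering.** Define
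$$U(t,X)=-\frac{\|\tilde F-F(\sigma,X)\|^2}{2\rho_t},\qquad\bar b_t=\nabla U(t,X_t)=\frac{\Gamma_t^\top R_t}{\rho_t},$$
and put $V_t=b_t-\bar b_t$ and $f(t)=\mathbb E\|V_t\|^2$. Since $\bar b_t$ is $\mathcal G_t$-measurable,
$$\mathbb E\langle b_t,\bar b_t\rangle=\frac{\mathbb E\langle\Gamma_t(X_1-X_t),R_t\rangle}{(1-t)\rho_t}.$$
We evaluate the numerator by invariance. Given $(s,W_t)$, the difference $F_1-F_t$ is a multilinear polynomial in the independent Gaussian increment $W_1-W_t$. The first argument of the inner product is its linear part, which is orthogonal to the other parts. The numerator therefore equals $(1-t)\mathbb E\|\Gamma_t\|_F^2$, and
$$\mathbb E\langle b_t,\bar b_t\rangle=nkt^{k-1}/\rho_t .$$
By (9), we also have $\mathbb E\|\bar b_t\|^2=nkt^{k-1}/\rho_t+o(n)$. Expanding $f(t)$ and using (7) gives, uniformly on $[0,1]$,
$$\mathcal K(t)=\frac n2\log\frac{\rho_0}{\rho_t}+\frac12\int_0^tf(\tau)\,d\tau+o(n).\tag{11}$$

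At $t=1$, the chain rule and (6) give $\mathcal K(1)\le\log N!+I(X_1;\tilde F\mid\sigma)$. By the Gaussian channel bound, this mutual information is at most $\frac n2\log(\rho_0/\rho_1)$. Thus $\mathcal K(1)$ is finite, as (7) requires, and
$$\frac12\int_0^1f(\tau)\,d\tau\le\log N!+o(n).\tag{12}$$

**Step 3: The function $f$ is almost nondecreasing.** Let $\Psi=\partial_tU+\frac12\operatorname{tr}\nabla^2U+\frac12\|\nabla U\|^2$. Using harmonicity of $F$, direct differentiation at $(t,X_t)$ gives
$$\nabla^2U=\frac{H_t-\Gamma_t^\top\Gamma_t}{\rho_t},\qquad\nabla\Psi=\frac{(H_t\Gamma_t^\top-\Gamma_t^\top\Lambda_t)R_t}{\rho_t^2}-\frac{\nabla\|\Gamma_t\|_F^2}{2\rho_t}.$$
By (9), (10) and Hölder's inequality, $\mathbb E\|\nabla\Psi\|^2=o(n)$ uniformly in $t$.

Fix $t_1\in(\theta,1)$. Since $b$ is a martingale, Itô's formula gives
$$dV_t=-(\nabla\Psi+\nabla^2U\,V_t)\,dt+d\mathcal M_t$$
on $[0,t_1]$, where $\mathcal M$ is a continuous martingale. All terms have moments of every order there. Apply Itô's formula to $\|V_t\|^2$. Both the quadratic variation and the term $2\|\Gamma_tV_t\|^2/\rho_t$ are nonnegative, so we may drop them. For $t\le t'\le t_1$, this leaves
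$$f(t')-f(t)\ge-2\int_t^{t'}\mathbb E\Big[\|V_\tau\|\,\|\nabla\Psi\|+\delta^{-2}\|H_\tau\|\,\|V_\tau\|^2\Big]d\tau .$$

By (12) and Cauchy–Schwarz, the first term has integral $o(n)$. For the second, the definitions give $\mathbb E\|V_\tau\|^4\le d^C$ on $[0,t_1]$. Since $p\ge\log d$, Hölder's inequality gives
$$\mathbb E\big[\|H_\tau\|\|V_\tau\|^2\big]\le\|H_\tau\|_{L^p}\,f(\tau)^{1-2/p}\big(\mathbb E\|V_\tau\|^4\big)^{1/p}\le o(1)\,(1+f(\tau)).$$
Its integral is also $o(n)$. Hence $f(t')\ge f(t)-o(n)$ uniformly, and
$$\int_0^\theta f\le\frac\theta{t_1}\int_0^{t_1}f+o(n).$$
Combine this with (11) and (12). Since $t_1$ can be arbitrarily close to $1$ and $\log N!=O(n)$,
$$\mathcal K(\theta)\le\frac n2\log\frac{\rho_0}{\rho_\theta}+\theta\log N!+o(n).\tag{13}$$

**Step 4: From information to error.** The chain rule gives
$$I(\tilde F;r)\le I(\tilde F;\sigma)+I(\tilde F;X_\theta\mid\sigma)+I(\tilde F;r_v\mid\sigma,X_\theta).$$
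The first term is $O(N)$, because $\psi$ has finitely many values. The second is at most $\mathcal K(\theta)$. The third is at most $\frac N2\log(1+\eta)$, the capacity of the channel carrying the output weights. Since $N=o(n)$, the right side of (13) also bounds $I(\tilde F;r)$.

Next we bound the differential entropy $h(\tilde F)$. The law of $\tilde F$ does not depend on the ordering, so consider the identity ordering. For it, $\mathcal K(1)=I(W_1;\tilde F\mid s)$, and (11) shows that this is at least $\frac n2\log(\rho_0/\delta^2)-o(n)$. Consequently,
$$h(\tilde F)\ge I(W_1;\tilde F\mid s)+h(\delta G)\ge\frac n2\log(2\pi e\rho_0)-o(n).$$
Returning to the given ordering and subtracting $I(\tilde F;r)$, we obtain
$$h(\tilde F\mid r)\ge\frac n2\log(2\pi e\rho_\theta)-\theta\log N!-o(n).$$
The Gaussian law maximizes entropy at a given mean square, so
$$\frac1n\mathbb E\big\|F_1-\mathbb E[F_1\mid r]\big\|^2+\delta^2\ge(1+\delta^2-\theta^k)\,e^{-2\theta\ell}-o(1).$$
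Letting $\delta\to0$ completes the proof. ∎
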